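# Branching Strategies Based on Higher-Order GNNs: A Study on Depth versus Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-anchored Subgraph GNNs can approximate the Strong Branching scores of Mixed-Integer Linear Programs, provided they are given enough layers. We ask how few layers suffice if a GNN of any order and any width may be used. On unit-cost Set Covering instances of size $N$, we prove that every folklore GNN of order $N^{o(1)}$ needs $N^{1/3-o(1)}$ layers to approximate the scores within a constant, or to single out the best variable. The depth is governed by the *multiplicity* $q$, the largest number of nodes that look alike locally. For every fixed order $k\ge3$, the depth needed for error $\delta$ is $q\log(1/\delta)$ up to polylogarithmic factors in $N$, whenever $q^3\log(1/\delta)\le N/\mathrm{polylog}\,N$. Third-order GNNs never need more than $\tilde O(\sqrt N\log(1/\delta))$ layers. Subgraph GNNs need $\Omega(N)$ layers even at constant multiplicity and constant error, where $O(\log^2N)$ third-order layers suffice.

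## 1 Introduction

**Mixed-Integer Linear Programming (MILP)** problems are usually solved by Branch-and-Bound, whose performance depends on the choice of branching variables. **Strong Branching** makes this choice well, but solves two linear programs (LPs) per candidate. In **learning to branch** [9], a Graph Neural Network (GNN) is trained to imitate it at lower cost.

The theory of this approach has concentrated on *expressive power*. Message-passing GNNs (MPNNs) can represent LP values [6] but not Strong Branching scores, while second-order folklore GNNs (2-FGNNs) can represent both [5]. Zhou, Wang and Li [16] showed that the weaker **Subgraph GNNs** already suffice. They compare the three architectures by their costs $O(EL)$, $O(nEL)$ and $O(n^2(n+m)L)$ for MPNNs, Subgraph GNNs and 2-FGNNs respectively. Here there are $n$ variables, $m$ constraints, $E$ non-zero coefficients and $L$ layers.

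This comparison holds $L$ fixed, whereas their approximation theorem lets $L$ depend on the dataset. One might hope that a higher order buys a small $L$. A folklore layer connects all nodes to each other, and logarithmically many layers invert a matrix. In contrast, the MPNN of Qian, Chételat and Morris [13] spends $O(m)$ layers on each interior-point step.

The closest lower bounds concern the Weisfeiler–Leman (WL) test. Krebs and Verbitsky [11] and Fürer [8] proved linear bounds on its number of rounds, on graphs that a higher-order test separates quickly. Building on Berkholz and Nordström [3], Grohe, Lichter and Neuen [10] used layered expanders to obtain $\Omega(N/k^2)$ rounds against order $k$. These results are about telling two structures apart exactly, and they do not provide a gap in LP value. In the direct LP encoding of a parity gate, the output error can be the sum of the input errors. The resulting estimate of the gap decays exponentially along the circuit, so it only gives a depth bound of order $\log(1/\delta)$ for error $\delta$. We know of no earlier polynomial depth bound that holds at constant error against every fixed order.

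We prove such a bound on Set Covering, one of the four benchmark problems of [16]. Write $N$ for the number of variables plus constraints.

- **Lower bound at every order.** Order $k$ needs $\Omega(N^{1/3}/(k^{8/3}\log^2N))-k$ layers at constant error (Theorem 1 and Corollary 1). The key is a gate with $2d$ states that amplifies error only by a factor $1+O(1/d)$.
- **Matching upper bound in the multiplicity.** Order three needs only $O(\min\{q,\sqrt N\}\log(N/\delta)\log N)$ layers at multiplicity $q$ (Theorem 2). For fixed $k\ge 3$, this matches Theorem 1 up to polylogarithmic factors throughout that theorem's range.
- **The cost of stopping at Subgraph GNNs.** At constant multiplicity and error, their depth is linear, while that of third-order GNNs is polylogarithmic (Theorem 4).

## 2 Preliminaries

Logarithms are in base two. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$.

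### 2.1 Set covering

**Definition 1 (Set covering).** A **set covering instance** is an MILP
$$\min\ \mathbf c^T\mathbf x\quad\text{such that}\quad A\mathbf x\ge\mathbf 1,\quad \mathbf x\in\{0,1\}^n,$$
where $\mathbf c\in[0,2]^n$, and $A\in\{0,1\}^{m\times n}$ has at least two ones in every row. Its **size** is $m+n$.

As in [5, 16], we identify an instance with its bipartite graph $G$. It has constraint nodes $V$, variable nodes $W$, and an edge for each non-zero $A_{ij}$. Every node is labeled with its side, and variable $j$ carries the feature $c_j$. There are no node identifiers or random features.

**Definition 2 (Multiplicity).** Two variables are **alike** if they have the same cost. Two constraints are alike if the costs of their variables form the same multiset. The **multiplicity** of an instance is the largest number of pairwise alike nodes.

### 2.2 Strong branching

**Definition 3 (Strong branching score).** Let $\Delta_j^-$ and $\Delta_j^+$ be the increases in the value of the LP relaxation when $x_j$ is fixed to $0$ and to $1$. With $\epsilon=10^{-6}$, put
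$$\mathrm{score}(G,j)=\max\{\Delta_j^+,\epsilon\}\cdot\max\{\Delta_j^-,\epsilon\}.$$

Every row has two ones, so $0\le\Delta_j^\pm\le2n$. The branching candidates are the fractional variables of an optimal LP solution. The choice of that solution will not matter. Our upper bound holds for all variables, and our lower bounds use a variable that equals $1/2$ in every optimal solution.

## 3 Theoretical results

### 3.1 Folklore neural networks for bipartite graphs

For a $k$-tuple $\bar u$ of nodes, let $\bar u[i\leftarrow v]$ be the tuple with entry $i$ replaced by $v$. The **atomic type** of $\bar u$ records the features of its entries and the equalities and edges among them.

**Definition 4 ($k$-FGNN).** Let $k\ge2$. A $k$-FGNN with $L$ layers computes $h^0(\bar u)$ from the atomic type of $\bar u$. It then computes
$$h^l(\bar u)=p^l\Big(h^{l-1}(\bar u),\sum_{v\in V\sqcup W}f^l\big(h^{l-1}(\bar u[1\leftarrow v]),\dots,h^{l-1}(\bar u[k\leftarrow v])\big)\Big)$$
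for $l=1,\dots,L$, and outputs $y_j=r\big(\sum_{\bar u:\,u_1=j}h^L(\bar u)\big)$. All functions are learnable and of unrestricted width.

The corresponding WL colors are defined as follows. The color $\chi_0(\bar u)$ is the atomic type. The color $\chi_l(\bar u)$ consists of $\chi_{l-1}(\bar u)$ and the multiset, over $v$, of the tuples $(\chi_{l-1}(\bar u[i\leftarrow v]))_{i\le k}$. The **$L$-signature** of $(G,j)$ is the multiset of colors $\chi_L(\bar u)$ with $u_1=j$. The next fact is standard.

**Lemma 1.** *The output of an $L$-layer $k$-FGNN is a function of the $L$-signature. On a finite dataset, every function of the $L$-signature is the output of such a network.*

*Proof.* By induction, $h^l$ is a function of $\chi_l$. Conversely, only finitely many colors occur in a finite dataset. Let $h^l$ and $f^l$ be one-hot encodings of colors and of tuples of colors, so that each sum encodes its multiset. This prescribes each function at finitely many points, which a multilayer perceptron can interpolate. ∎

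The first assertion, with $k=2$ and the same $L$, also covers the MPNNs, Subgraph GNNs and 2-FGNNs of [16]. The induction is the same, since the color of a pair determines that of the reversed pair. A $(k+1)$-FGNN simulates a $k$-FGNN by ignoring its last entry and reading out only the tuples with $u_{k+1}=u_k$.

**Definition 5 (Required depth).** Let $L_k(N,q,\delta)$ be the least $L$ with the following property. For every finite dataset of instances of size at most $N$ and multiplicity at most $q$, some $L$-layer $k$-FGNN satisfies $|y_j(G)-\mathrm{score}(G,j)|<\delta$ for all candidates $j$ of all instances $G$.

### 3.2 GNNs of every order provably need polynomial depth

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. If $k\ge2$, $q\ge8$, $0<\delta\le1/32$, $N\ge2$ and $N\ge Ck^5q^3\log(1/\delta)\log^3N$, then*
$$L_k(N,q,\delta)\ \ge\ \frac{q\log(1/\delta)}{Ck\log N}-k.$$
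*A dataset of two instances witnesses the bound.*

**Corollary 1.** *There is an absolute constant $C'$ such that the following holds whenever $L+k\le N^{1/3}/(C'k^{8/3}\log^2N)$.*

1. *There are two unit-cost instances of size at most $N$ such that every $L$-layer $k$-FGNN errs by at least $1/32$ on one of them.*
2. *For every $J\ge2$, some unit-cost instance of size at most $JN$ has a unique best candidate, which every $L$-layer $k$-FGNN ties with $J-1$ other candidates.*

By the second part, accuracy under random tie-breaking is at most $1/J$. The obstruction thus applies to the ranking losses of [16] as well as to regression.

We first describe the instances, and then prove three lemmas about them.

**Gates.** Let $d\ge4$ be a power of two and put $D=d-1$. A gate has $2d$ states $\omega=(\beta,\eta)\in\mathbb F_2\times\mathbb F_2^{\log d}$. For each non-zero $\alpha\in\mathbb F_2^{\log d}$ it has an input **port** and an output port, which are the linear forms
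$$\mathrm{in}_\alpha(\omega)=\beta+\alpha\cdot\eta,\qquad \mathrm{out}_\alpha(\omega)=\alpha\cdot\eta .$$
These are coordinates of a Hadamard code. We use two properties.

- **(G1)** The $2D$ ports are distinct non-zero forms. Hence a non-empty set of ports with sum zero has at least three elements, and there are at most $(2D)^{i-1}$ such sets of size $i$.
- **(G2)** In every state, the number of outputs equal to $1$ is at most $\lambda=d/(d-2)$ times the number of inputs equal to $1$.

For (G2), no output equals $1$ if $\eta=0$. Otherwise exactly $d/2$ outputs and at least $d/2-1$ inputs equal $1$.

**Circuit.** Take $T\ge2$ levels of $w$ gates each. For each $t<T$, join the output ports of level $t$ to the input ports of level $t+1$ by a perfect matching of **wires**. Fix a gate $g^*$ of level $T$ and one of its output ports, $\mathrm{out}_*$.

**Instances.** For $\sigma\in\{0,1\}$, the instance $G_\sigma$ has three variables $z,z',z''$ of cost $1$. For each gate $g$ and state $\omega$, it has a variable $x_{g,\omega}$ of cost $c_g\in[1,2]$. Write $P_g[\mathcal E]$ for the sum of $x_{g,\omega}$ over the states satisfying $\mathcal E$. The constraints are:

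| Name | Constraint | Range |
|---|---|---|
| triangle | $z+z'\ge1,\ z+z''\ge1,\ z'+z''\ge1$ | |
| gate | $\sum_\omega x_{g,\omega}\ge1$ | all gates $g$ |
| wire $(e,b)$ | $P_g[\mathrm{out}_\alpha=b]+P_{g'}[\mathrm{in}_{\alpha'}\ne b]\ge1$ | wires $e$ from $(g,\alpha)$ to $(g',\alpha')$, and $b\in\mathbb F_2$ |
| source | $z+P_g[\mathrm{in}_\alpha=0]\ge1$ | $g$ in level $1$, all $\alpha\ne0$ |
| sink | $z+P_{g^*}[\mathrm{out}_*=\sigma]\ge1$ | |

The size is $4dTw-Tw-Dw+7$, which is at most $4dTw$ for $w\ge2$. If the costs $c_g$ are distinct and exceed $1$, the multiplicity is at most $2d$. The two instances differ only in the sink.

**Lemma 2 (Score gap).** *For any wiring and any costs $c_g\in[1,2]$, every optimal solution of either LP relaxation has $z=1/2$. Moreover,*
$$\mathrm{score}(G_0,z)=\tfrac14,\qquad \mathrm{score}(G_1,z)\ge\tfrac14+\tfrac14\lambda^{-T}.$$

*Proof.* The gate variables cost at least $c^*=\sum_gc_g$. The triangle costs at least $3/2$, with equality only at $z=z'=z''=1/2$. Both bounds are attained together with $x_{g,\omega}=1/(2d)$, which proves the first claim.

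If $z$ is fixed to $0$ or $1$, the minimum cost of the triangle is $2$. For $z=1$ the uniform gate values remain feasible, so $\Delta^+_z=1/2$ in both instances. For $z=0$ in $G_0$, set $x_{g,0}=1$ and all other gate variables to $0$. This gives $\Delta_z^-=1/2$.

Now take a feasible point of the relaxation of $G_1$ with $z=0$. Put $\varepsilon_g=\sum_\omega x_{g,\omega}-1\ge0$. The source constraints give $P_g[\mathrm{in}_\alpha=1]\le\varepsilon_g$ in level $1$. The constraint $(e,1)$ gives
$$P_{g'}[\mathrm{in}_{\alpha'}=1]\le P_g[\mathrm{out}_\alpha=1]+\varepsilon_{g'}.$$
Let $I_t$ and $O_t$ be the sums of $P_g[\mathrm{in}_\alpha=1]$ and of $P_g[\mathrm{out}_\alpha=1]$ over the ports of level $t$, and put $O_0=0$. Summing the inequalities above and using (G2), we get
$$I_t\le O_{t-1}+D\sum_{g\text{ in level }t}\varepsilon_g,\qquad O_t\le\lambda I_t.$$
Hence $O_T\le\lambda^TD\sum_g\varepsilon_g$. The sink puts mass at least $1$ on states of $g^*$ with $\eta\ne0$, so $O_T\ge d/2$. Therefore $\sum_g\varepsilon_g\ge\lambda^{-T}/2$. The objective is at least $c^*+2+\sum_g\varepsilon_g$, so $\Delta_z^-\ge(1+\lambda^{-T})/2$. ∎

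It remains to hide $\sigma$ from the network. We use parity shifts as in Cai, Fürer and Immerman [4], and layered expansion as in [10]. Deriving local consistency from the expansion of a random system is familiar from proof complexity [2, 15]. Here the expansion must hold with only $d\cdot\mathrm{poly}(k,\log N)$ gates per level, although each gate imposes about $d^2$ three-term dependencies.

For a wire $e$ from $(g,\alpha)$ to $(g',\alpha')$, define a linear form on assignments $\xi$ of states to gates by
$$\varphi_e(\xi)=\mathrm{out}_\alpha(\xi_g)+\mathrm{in}_{\alpha'}(\xi_{g'}).$$
For a set $S$ of wires, put $\varphi_S=\sum_{e\in S}\varphi_e$. The **support** of a form is the set of gates on which it depends. We view $S$ as a multigraph on gates. The forms of its connected components have disjoint supports.

**Lemma 3 (Expansion).** *Let $K,s\ge2$ be integers, let $w=2^{21}K^2s^3d$, and suppose $(Tw)^K\le2^{s-1}$. Then some wiring has both of the following properties.*

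- **(E1)** *If $|S|\le2s$ and $\varphi_S$ is supported on at most $K$ gates, then $\varphi_S=\varphi_{S'}$ for some $S'$ with $|S'|\le s$.*
- **(E2)** *If $|S|\le s$ and $\varphi_S$ is supported within $\{g^*\}$, then $\varphi_S=0$.*

*Proof.* Choose the matchings independently and uniformly. For a set $B$ of at most $K$ gates, call $S$ **$B$-closed** if $\varphi_S$ is supported within $B$ and every component of $S$ meets $B$. We claim that for $1\le\ell\le2s$,
$$\Pr[\text{some $B$-closed set has exactly $\ell$ wires}]\le2^{-\ell}.\tag{1}$$

The ends of such a set form a set $\Pi$ of $2\ell$ ports. They belong to gates within $\ell$ levels of $B$, and there are at most $3K\ell w$ such gates. At each gate outside $B$, the ports in $\Pi$ sum to zero.

A fixed $\Pi$ can be the set of ends of $\ell$ wires only if, for each $t$, it has the same number $\ell_t$ of outputs in level $t$ and inputs in level $t+1$, with $\sum_t\ell_t=\ell$. In that case the probability is
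$$\prod_t\binom{wD}{\ell_t}^{-1}\le\Big(\frac{\ell}{wD}\Big)^{\ell}=4^{-\ell}\Big(\frac{\zeta}{2D}\Big)^{|\Pi|},\qquad\text{where }\ \zeta=4\sqrt{\frac{\ell D}{w}}\le\frac1{128K\ell}.$$

We bound the sum of $(\zeta/2D)^{|\Pi|}$ by a product over gates, dropping the restriction on $|\Pi|$. A gate of $B$ contributes at most $(1+\zeta/2D)^{2D}\le e^\zeta$. By (G1), any other gate contributes at most
$$1+\sum_{i\ge3}(2D)^{i-1}(\zeta/2D)^i\le1+\zeta^3/D.$$
Since $w\zeta^2/D=16\ell$, the probability in (1) is at most
$$4^{-\ell}\exp(K\zeta+48K\ell^2\zeta)\le4^{-\ell}\exp\big(\tfrac1{128}+\tfrac{3\ell}8\big)\le2^{-\ell}.$$

By (1), the probability that some $B$ with $|B|=K$ has a closed set of size in $(s,2s]$ is at most $(Tw)^K2^{-s}\le1/2$. A non-empty $\{g^*\}$-closed set touches another gate, so it has at least three wires by (G1). One of size at most $s$ therefore exists with probability at most $1/4$.

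Fix a wiring for which neither event occurs. If $\varphi_S$ is supported within $B$, then the components of $S$ that avoid $B$ have zero forms. Deleting them leaves a $B$-closed set with the same form. This gives (E1) and (E2). ∎

**Lemma 4 (Indistinguishability).** *Take the wiring of Lemma 3 with $K=k+2$. If $(L+k)s\le T$, then $(G_0,z)$ and $(G_1,z)$ have the same $L$-signature.*

*Proof.* Let $B$ be a set of at most $K$ gates containing $g^*$. Let $R(B)$ be the set of forms $\varphi_S$ with $|S|\le s$ and support within $B$. By (E1), it is a vector space. For $\theta\ge1$, call an assignment $\xi$ of states to $B$ **$\theta$-good** if

1. every form in $R(B)$ vanishes at $\xi$;
2. $\xi_g=0$ for all $g\in B$ of level at most $\theta$;
3. $\mathrm{out}_*(\xi_{g^*})=1$.

Goodness is preserved by lowering $\theta$ and by restricting to subsets that contain $g^*$. By (E2), there is a $(T-1)$-good assignment on $\{g^*\}$.

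*Extension.* Suppose $|B|<K$ and $\theta>s$. We show that a $\theta$-good $\xi$ extends to a $(\theta-s)$-good assignment on $B'=B\cup\{g\}$, for any gate $g$. We may assume $g\notin B$.

Suppose first that $g$ has level greater than $\theta-s$. View $\xi$ as a linear functional on the forms supported within $B$. That space meets $R(B')$ exactly in $R(B)$, where $\xi$ vanishes. So $\xi$ extends to a functional on the forms supported within $B'$ that vanishes on $R(B')$. This is the required assignment.

Otherwise put $\xi_g=0$. Let $\varphi_S\in R(B')$ with $|S|\le s$, and split $S$ into components. A component avoiding $g$ has its form in $R(B)$. A component containing $g$ lies in levels at most $\theta$, where the assignment is zero. Thus $\varphi_S$ vanishes.

*Shifts.* The **home** of $x_{g,\omega}$ is $g$, and the home of the constraint $(e,b)$ is the gate where $e$ starts. All other nodes have home $g^*$. An assignment $\xi$ on $B$ permutes the nodes with home in $B$ by
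$$x_{g,\omega}\mapsto x_{g,\omega+\xi_g},\qquad (e,b)\mapsto(e,b+\mathrm{out}_\alpha(\xi_g))\quad\text{if $e$ starts at }(g,\alpha),$$
and fixes the remaining ones.

If $\xi$ is $1$-good, this involution preserves atomic types as a map from $G_0$ to $G_1$. Features, and incidences with triangle and gate constraints, are unchanged. Incidences between $(e,b)$ and the variables of its starting gate are preserved by definition. If the other gate of $e$ is also in $B$, then $\varphi_e\in R(B)$, and condition 1 preserves the incidences there. Conditions 2 and 3 handle the sources and the sink.

*Induction.* We claim that if $\xi$ is $(1+ls)$-good and is defined on the homes of the entries of $\bar u$, then
$$\chi_l^{G_0}(\bar u)=\chi_l^{G_1}(\xi\bar u).\tag{2}$$
The case $l=0$ was just shown. For $l>0$, restrict $\xi$ to these homes and $g^*$, which are at most $K-1$ gates. For each gate $g$, choose a $(1+(l-1)s)$-good extension $\xi^g$ to $g$. For a node $v$ with home $g$, put $v'=\xi^gv$. The map $v\mapsto v'$ is a bijection, since it permutes the nodes of each home. By induction, $\bar u[i\leftarrow v]$ and $(\xi\bar u)[i\leftarrow v']$ have equal colors after $l-1$ rounds, as do $\bar u$ and $\xi\bar u$. This proves (2).

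Finally, start from the good assignment on $\{g^*\}$ and extend it successively to the homes of $u_2,\dots,u_k$. Let each extension depend only on the earlier entries and the new home. This defines a bijection on the tuples that begin with $z$. Every resulting assignment is $(T-1-(k-1)s)$-good, and $T-1-(k-1)s\ge1+Ls$. By (2), the bijection preserves $\chi_L$. ∎

*Proof of Theorem 1.* Let $d$ be the largest power of two with $2d\le q$, and put
$$\tau=\Big\lfloor\tfrac12\log\frac1{8\delta}\Big\rfloor,\qquad T=\frac{d\tau}2,\qquad K=k+2,\qquad s=\lceil K\log N\rceil,\qquad w=2^{21}K^2s^3d.$$
Then $d\ge4$, $d>q/4$, $\tau\ge1$ and $\tau=\Theta(\log(1/\delta))$. For $C$ large enough, the size is at most $4dTw=2^{22}K^2s^3d^3\tau\le N$. In particular $(Tw)^K\le2^{s-1}$, so Lemma 3 applies. Choose distinct costs $c_g\in(1,2]$, which makes the multiplicity at most $q$.

Since $(1-2/d)^{d/2}\ge1/4$, Lemma 2 shows that the two scores of $z$ differ by at least $4^{-\tau}/4\ge2\delta$. If $L\le T/s-k$, Lemmas 1 and 4 force equal outputs on the two instances. One of the errors is then at least $\delta$. Hence $L_k(N,q,\delta)>T/s-k$, which gives the theorem. ∎

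*Proof of Corollary 1.* Use the same construction with $\delta=1/32$, the largest $q$ allowed by Theorem 1, and all $c_g=1$. For $C'$ large enough, the hypothesis implies $q\ge8$ and $(L+k)s\le T$. This proves the first part.

For the second part, take the disjoint union of $G_1$ and $J-1$ copies of $G_0$. Each score depends only on the copy containing the variable. The variable $z$ of $G_1$ scores at least $5/16$. Every other triangle variable scores $1/4$, by Lemma 2 and because $z'$ or $z''$ can be fixed optimally with $z\ge1/2$.

A gate variable has $\Delta^+\le1$. It also has $\Delta^-\le1/(2d-2)$, as one sees by giving the other states of its gate the value $1/(2d-2)$. So it scores at most $1/6$, and the best candidate is unique.

Now repeat the induction of Lemma 4 with two good assignments at once. One maps a chosen copy of $G_0$ to $G_1$, the other maps $G_1$ to that copy, and all remaining copies are fixed. No edges join different copies, so atomic types are still preserved. Thus all $J$ copies of $z$ have the same signature. ∎

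### 3.3 Third-order GNNs provably match the lower bound

**Theorem 2.** *For all $k\ge3$, $N\ge2$, $q\ge1$ and $0<\delta\le1$,*
$$L_k(N,q,\delta)=O\big(\min\{q,\sqrt N\}\cdot\log(N/\delta)\cdot\log N\big).$$
*In particular, for fixed $k\ge3$ and under the hypotheses of Theorem 1, $L_k(N,q,\delta)+k=\tilde\Theta(q\log(1/\delta))$.*

It is known that an optimal LP solution can be averaged over a *stable* coloring [7] (see also [1]). We will find a nearly optimal solution that is constant on color classes long before the coloring is stable.

It suffices to treat $k=3$. Fix two anchored instances $(G,j)$ and $(G',j')$. Let $X$ be the disjoint union of their nodes, so $|X|\le2N$. On this union, consider one of three LPs: the relaxation, or the relaxation with both anchors fixed to $0$, or with both fixed to $1$. Apart from the cost of the fixed variables, it has the form
$$\min\ \mathbf c^T\mathbf x\quad\text{such that}\quad\tilde A\mathbf x\ge\mathbf b,\quad\mathbf x\ge0.\tag{3}$$
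Here the columns of fixed variables are zeroed, and $b_i\in\{0,1\}$ is zero exactly for the rows already covered. Every row of $\tilde A$ still contains a one. The bounds $\mathbf x\le\mathbf 1$ can be dropped, because truncating at $1$ preserves feasibility. We pad with zeros to regard all vectors and matrices as indexed by $X$.

For nodes $u,v$ of $G$, put $\gamma_l(u,v)=\chi_l(j,u,v)$, and likewise in $G'$. Let $\Lambda=\lceil\log2N\rceil+1$, and define:

- $U_t$, the space of vectors whose entry at $u$ is a function of $\gamma_{1+t\Lambda}(u,u)$;
- $\mathcal A_t$, the matrix algebra generated by $\tilde A$, $\tilde A^T$ and the diagonal matrices with diagonal in $U_t$;
- $Z_t=\mathcal A_t\mathbf 1$.

Write $u\sim_tv$ if every vector of $U_t$ has equal entries at $u$ and $v$. The space $U_0$ contains $\mathbf b$, $\mathbf c$ and the indicator $\mathbf 1_W$ of the variables. Nodes related by $\sim_0$ are alike, so its classes have size at most $2q$.

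The next lemma adapts the simulation of walk refinement by Lichter, Ponomarenko and Schweitzer [12].

**Lemma 5.** *$U_t\subseteq Z_t\subseteq U_{t+1}$.*

*Proof.* The first inclusion is immediate. Call a matrix $l$-definable if it vanishes between the two instances and its other entries are a function of $\gamma_l(u,v)$. By the update rule, the product of two $l$-definable matrices is $(l+1)$-definable. Likewise, the sum of row $u$ of an $l$-definable matrix is a function of $\gamma_{l+1}(u,u)$.

The generators of $\mathcal A_t$ are $(1+t\Lambda)$-definable. Consider the span of the vectors obtained by applying at most $i$ generators to $\mathbf 1$. It grows strictly with $i$ until it equals $Z_t$, so $i=2N$ suffices. Balanced multiplication evaluates such a product in $\lceil\log2N\rceil$ rounds, and its row sums take one more. ∎

**Lemma 6 (Averaging before stabilization).** *Let $0<\varepsilon<1$. For some $R=O(q\log(N/\varepsilon))$, the space $U_R$ contains a feasible point of (3) with cost within $\varepsilon$ of the optimum.*

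*Proof.* Let $Q_t$ be the orthogonal projection onto $Z_t$. The algebra $\mathcal A_t$ preserves $Z_t$ and is closed under transposition, so $Q_t$ commutes with it. In particular, $Q_t$ commutes with $\tilde A$ and with $\mathrm{diag}(\mathbf 1_W)$. It also fixes $\mathbf b$ and $\mathbf c$. The only obstacle to averaging with $Q_t$ is that it may have negative entries. We have three facts about them.

1. Always $Q_t(u,v)\ge-1$.
2. If $u\not\sim_tv$, then $Q_t(u,v)=0$, because $Q_t$ commutes with a diagonal matrix whose entries at $u$ and $v$ differ.
3. If $u\sim_{t+1}v$, then $Q_t(u,v)=Q_t(u,u)\ge1/(2q)$.

The equality in fact 3 holds because the rows of $Q_t$ lie in $Z_t\subseteq U_{t+1}$. The inequality holds because $Z_t$ contains the indicator of the $\sim_0$-class of $u$.

So each entry is positive for a while, is possibly negative once, and is zero afterwards. Slowly increasing weights let the positive values pay for the negative one. Put
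$$Q=\sum_{t<R}\pi_tQ_t,\qquad\pi_t=\rho\Big(1+\frac1{2q}\Big)^t,$$
where $\rho$ is chosen so that the weights sum to $1$. Then $\rho\le(1+1/(2q))^{-(R-1)}$. If $u\not\sim_0v$, then $Q(u,v)=0$. Otherwise let $r<R$ be the largest index with $u\sim_rv$. The three facts give
$$Q(u,v)\ \ge\ \frac1{2q}\sum_{t<r}\pi_t-\pi_r\ =\ -\rho .$$

Let $\mathbf x^*$ be an optimal solution with entries in $[0,1]$. Both $\mathbf x^*$ and its slack $\tilde A\mathbf x^*-\mathbf b$ are non-negative and have $\ell_1$-norm at most $4N^2$. Hence, entrywise,
$$Q\mathbf x^*\ge-4\rho N^2,\qquad\tilde AQ\mathbf x^*-\mathbf b=Q(\tilde A\mathbf x^*-\mathbf b)\ge-4\rho N^2 .$$
Also $\mathbf c^TQ\mathbf x^*=\mathbf c^T\mathbf x^*$. The point $Q\mathbf x^*+4\rho N^2\mathbf 1_W$ lies in $U_R$ by Lemma 5. It is feasible, since every row of $\tilde A$ contains a one. Its cost exceeds the optimum by at most $16\rho N^3$, which is at most $\varepsilon$ for suitable $R=O(q\log(N/\varepsilon))$. ∎

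For large multiplicity we follow an interior-point method, as [13] does for MPNNs. We rely on the following published result.

**Theorem 3 (Barrier method; [14, Section 2.4]).** *Let $P$ be a bounded polyhedron given by $\nu$ inequalities, with logarithmic barrier $F$. Let $\mathbf x^0$ be a strictly feasible point such that $\mathbf x^0-\frac12(\mathbf x-\mathbf x^0)\in P$ for all $\mathbf x\in P$, and let $0<\varepsilon'<1$. Starting from $\mathbf x^0$, the barrier method takes $O(\sqrt\nu\log(\nu/\varepsilon'))$ steps of the form*
$$\mathbf x\mapsto\mathbf x-\nabla^2F(\mathbf x)^{-1}\big(\nabla F(\mathbf x)+a\,\mathbf c+a'\,\nabla F(\mathbf x^0)\big),\qquad a,a'\in\mathbb R.$$
*All iterates are strictly feasible. The last one has objective gap at most $\varepsilon'$ times the range of $\mathbf c^T\mathbf x$ on $P$.*

**Lemma 7.** *The conclusion of Lemma 6 also holds with $R=O(\sqrt N\log(N/\varepsilon))$.*

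*Proof.* Add the bounds $\mathbf x\le3\cdot\mathbf 1_W$ to (3), which does not change its value. The feasible set contains the cube with sides $[1,3]$ and lies in the cube with sides $[0,3]$. So Theorem 3 applies with $\mathbf x^0=2\cdot\mathbf 1_W\in U_0$, with $\nu\le4N$, and with objective range at most $12N$.

Suppose an iterate $\mathbf x$ lies in $U_t$. Its slacks lie in $Z_t\subseteq U_{t+1}$, so their reciprocals lie in $U_{t+1}$. Hence $\nabla F(\mathbf x)\in Z_{t+1}$ and $\nabla^2F(\mathbf x)\in\mathcal A_{t+1}$. In particular $\nabla F(\mathbf x^0)\in Z_1$.

Complete the Hessian by the identity on the constraint nodes. The result is an invertible element of $\mathcal A_{t+1}$, and its inverse is a polynomial in it. The next iterate therefore lies in $Z_{t+1}\subseteq U_{t+2}$. Each step raises the index by two, which proves the lemma. ∎

*Proof of Theorem 2.* Put $\varepsilon=\delta/(9N)$. Let $R$ be the smaller of the bounds in Lemmas 6 and 7, and let $L=1+R\Lambda$. Suppose $(G,j)$ and $(G',j')$ have the same $L$-signature. Then $c_j=c_{j'}$, and each color $\gamma_L(u,u)$ occurs equally often in the two instances.

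Let $\Phi$ and $\Phi'$ be the optimal values of the two halves of (3). The lemmas give a feasible point in $U_R$ of cost at most $\Phi+\Phi'+\varepsilon$. Its two halves are feasible and have equal cost. Hence
$$2\max\{\Phi,\Phi'\}\le\Phi+\Phi'+\varepsilon,$$
that is, $|\Phi-\Phi'|\le\varepsilon$.

This holds for each of the three LPs. So the gains $\Delta^\pm$ differ by at most $2\varepsilon$ between the instances, and the scores differ by at most $8N\varepsilon<\delta$. On a finite dataset, assign to each signature the score of one anchored instance having it. By Lemma 1, an $L$-layer 3-FGNN realizes this assignment. ∎

### 3.4 Subgraph GNNs provably need linear depth

For constant $q$ and $\delta$, Theorem 2 gives depth $O(\log^2N)$. A routine locality argument, in the spirit of [11], shows that the architecture of [16] cannot approach this. Recall that a Subgraph GNN marks the anchor, runs an MPNN on the marked graph, and reads out the sums of the final features on each side.

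**Theorem 4.** *For every $T\ge2$, there are two instances of size $5T+6$ and multiplicity $3$ such that every Subgraph GNN with at most $T-2$ layers errs by at least $1/4$ on one of them.*

*Proof.* Use the construction of Section 3.2 with $w=1$ and distinct costs $c_g\in(1,2]$. Replace the gate by one with states $\omega\in\mathbb F_2$ and with a single input and a single output, both equal to $\omega$. The calculation in Lemma 2 now gives $1\le O_T\le\sum_g\varepsilon_g$. So the two scores of $z$ differ by at least $1/2$.

Give the source position $1$ and the sink position $2T+1$. Give the variables and the gate constraint of level $t$ position $2t$, and the wire constraints leaving that level position $2t+1$. Let $\psi$ flip all states and all bits $b$. As a map from $G_0$ to $G_1$, the identity preserves all incidences except those between the sink and the last gate. The map $\psi$ preserves all except those between the source and the first gate.

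Anchor the network at $z$. We claim that after $l\le T-2$ layers:

- the triangle variables and constraints have equal features in both instances;
- the identity preserves features at positions below $2T-l$;
- $\psi$ preserves features at positions above $l+2$.

This follows by induction, since the positions of adjacent nodes differ by at most one. For the update of $z$, use the identity at the source and $\psi$ at the sink.

Now apply the identity at positions up to $T$ and $\psi$ at the other positions. This bijection preserves all final features, so the two outputs agree. ∎

## 4 Conclusion

No increase of the order up to $N^{o(1)}$ makes the approximation theorem of [16] hold with a polylogarithmic number of layers, even for unit-cost Set Covering at constant error. In the range of Theorem 1, the required depth is $q\log(1/\delta)$ up to polylogarithmic factors at every fixed order $k\ge3$. Passing from Subgraph GNNs to order three can therefore reduce a linear depth to a polylogarithmic one, while further fixed orders gain at most polylogarithmic factors in that range.

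Two questions remain unresolved. For unrestricted multiplicity and constant error, our bounds leave the exponent of $N$ between $1/3$ and $1/2$. We also do not know whether Theorem 2 holds for 2-FGNNs. Like the theorem of [16], our upper bound places no limit on width, so it does not give an efficient network. Our lower bounds concern inputs without symmetry-breaking features, such as node identifiers or a simplex basis.
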